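# Reinforcement Learning with Density Features: Classification Oracles, Improper Policies, and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL) with density features, every next-state distribution lies in a known $d$-dimensional space, while its dependence on the current state and action is arbitrary. Huang, Chen and Jiang (2023) showed that polynomially many episodes suffice to compete with a given policy class in this model. Their method enumerates the class, and they left computational efficiency open. We give an algorithm, HullRL, that runs in polynomial time and accesses the class only through a cost-sensitive classification oracle. The class need not contain an optimal policy or satisfy any completeness condition. HullRL comes within $\epsilon$ of the best policy in the class after $\widetilde O\big(H^7dA(L+d^2)/\epsilon^2\big)$ episodes. Here $H$ is the horizon, $A$ is the number of actions, and $L$ is the log-cardinality of the class at one step. We show that $\Omega(dAL/\epsilon^2)$ episodes are necessary, so for large classes the bound is near-optimal in $d$, $A$, $L$ and $\epsilon$ together. The returned policy may lie outside the class, which is unavoidable unless $\mathrm{NP}=\mathrm{RP}$.

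## 1 Introduction

Reinforcement learning (RL) asks an agent to act well in an environment that it knows only through experience. The standard model is an episodic Markov decision process (MDP). For $H$ steps the agent sees a state $x$, picks one of $A$ actions, collects a reward, and moves to a state drawn from an unknown law $P(\cdot\mid x,a)$. When the state space is very large, a natural goal is to do as well as the best member of a policy class $\Pi$.

For a single decision, this goal reduces to supervised learning. About $A\log|\Pi|/\epsilon^2$ samples suffice, and the class is searched by a classification algorithm (Agarwal et al., 2014). Over several steps the problem is much harder. Suppose that the transitions have rank $d$, with density

$$P(x'\mid x,a)=\phi(x,a)^\top\psi(x').$$

If neither factor is known, the number of episodes needed can be exponential in $d$ (Sekhari et al., 2021).

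Knowing one factor helps. If $\phi$ is known and the rewards are linear in it, action values are linear and regression gives efficient algorithms (Jin et al., 2020). If only $\psi$ is known, we speak of *density features*. For example, each observation may come from one of $d$ known and overlapping sensor distributions, with mixing weights that depend arbitrarily on the previous observation and action. Action values then have no known structure.

Huang, Chen and Jiang (2023) proved that density features make the problem statistically tractable. Their algorithm builds an occupancy estimate for every policy in $\Pi$. This takes exponential time even if there are only two decision rules per step, and they pose computational efficiency as an open problem. We therefore ask:

<p align="center"><i>Given density features, can reinforcement learning be reduced to classification in polynomial time?</i></p>

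We show that it can, and that for large classes the reduction is nearly optimal in its use of samples, apart from its dependence on the horizon.

### 1.1 Our Approach and Main Results

Let $\Pi=\Pi_1\times\dots\times\Pi_H$ and $L=\max_h\log|\Pi_h|$. At step $h$, the state-action density of a policy in $\Pi$ has the form $\theta^\top\psi(x)\,\pi_h(a\mid x)$. Optimizing over $\theta$ and $\pi_h$ together is a bilinear problem, which a classification oracle does not solve.

Our algorithm, HullRL, constructs polynomially many vectors $\beta_z$ whose convex hull contains every $\theta$ that matters. It then optimizes over the convex hull of the *signed* functions $\beta_z^\top\psi(x)\,\pi(a\mid x)$. This hull has three useful properties.

- Linear optimization over it takes one oracle call for each $\beta_z$.
- Its state marginals lie in the span of $\psi$, so conservation of probability flow amounts to $d$ equations per step.
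- Its importance weights have second moment $\widetilde O(dA)$ in the natural normalization, so passing to signed functions costs little.

We penalize negative mass and read off a policy from the positive part of the solution. HullRL runs in polynomial time and uses

$$\widetilde O\Big(\frac{H^7dA\,(L+d^2)}{\epsilon^2}\Big)$$

episodes (Theorem 1), where $\widetilde O$ hides logarithmic factors. Neither the time nor the number of episodes depends on the number of states.

Two lower bounds complete the picture. Every learner needs $\Omega(dAL/\epsilon^2)$ episodes, whatever its running time (Theorem 2). A learner that must output a member of $\Pi$, or a mixture of members, cannot run in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 3). Thus an efficient algorithm exists, but it cannot be obtained by speeding up a search within $\Pi$. As far as we know, HullRL is the first oracle-efficient algorithm for this model.

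### 1.2 Related Literature

The closest work is Huang, Chen and Jiang (2023), which introduced the setting and obtained polynomial sample complexity. They also treat offline data and unknown features, which we do not. We adopt their layer-by-layer exploration. Our leaky process is a smooth version of their recursively clipped occupancies and serves the same purpose of preventing exponential error growth. Huang and Jiang (2024) develop occupancy-based policy gradients, whose global guarantees need further conditions.

Classical reductions from RL to supervised learning (Kakade and Langford, 2002; Bagnell et al., 2003) and their boosted versions (Brukhim et al., 2022) rely on coverage and on the class being approximately closed under policy improvement. Krishnamurthy, Li and Sekhari (2025) show that agnostic policy learning can remain intractable even with resets. Oracle-efficient algorithms for low-rank MDPs assume a class containing the left factor $\phi$ or the whole model (Agarwal et al., 2020; Mhammedi et al., 2023; R. Huang et al., 2026). We are given no such class.

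Several of our tools are known.

- Yang and Wang (2020) observed that the whitened next-state feature is an unbiased estimate of the coefficient vector of the next-state law. They use it as a regression target when features on both sides are given.
- Abbasi-Yadkori, Bartlett and Malek (2014) plan over a linear family of occupancies, penalize negativity and flow violations, and round by positive parts. See also Chen, Li and Wang (2018).
- Enlarging the denominator of an importance weight is the implicit exploration device of Kocák et al. (2014).
- Inverse-density rewards and the associated potential argument appear in work on coverability (Xie et al., 2023; Amortila et al., 2024).
- We solve saddle-point problems by playing a no-regret method against best responses (Freund and Schapire, 1999).

The new ingredients are the signed hull and a planner that separates the cost of searching $\Pi$ from the cost of estimating $d$-dimensional flows.

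## 2 Problem Formulation

The MDP has measurable state spaces $\mathcal X_1,\dots,\mathcal X_{H+1}$ and an action set $\mathcal A$ of size $A\ge2$. The first and last spaces are single points, and each episode starts at $x_1$. Taking action $a$ at $x\in\mathcal X_h$ yields a reward in $[0,1]$ with mean $r_h(x,a)$ and a next state drawn from $P_h(\cdot\mid x,a)$. Both $r_h$ and $P_h$ are unknown. A policy is a sequence of decision rules $\pi_h(a\mid x)$, and $J(\pi)$ is its expected total reward.

We are given finite sets $\Pi_h$ of decision rules. Put $\Pi=\prod_h\Pi_h$ and $L=\max\{1,\max_h\log|\Pi_h|\}$. A class that is not a product is contained in the product of its projections, so our upper bound covers it too.

**Definition 1.** A learner is *$(\epsilon,\delta)$-PAC* if, with probability at least $1-\delta$, it returns a policy $\hat\pi$ with $J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\epsilon$.

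**Definition 2.** The *classification oracle* takes a step $h$ and a finite list of pairs $(x_i,c_i)\in\mathcal X_h\times\mathbb R^A$. It returns a maximizer of $\sum_i\sum_ac_i(a)\pi(a\mid x_i)$ over $\pi\in\Pi_h$, breaking ties by a fixed rule.

**Assumption 1 (Density Features).** For each $h$ we can sample from a probability measure $\nu_h$ on $\mathcal X_h$ and evaluate a map $\psi_h:\mathcal X_h\to\mathbb R^{d_h}$, where $d_h\le d$. There is an unknown map $\phi_h$ such that

$$P_h(dx'\mid x,a)=\phi_h(x,a)^\top\psi_{h+1}(x')\,\nu_{h+1}(dx').$$

The features satisfy $\int\psi_h\psi_h^\top d\nu_h=I$ and $\|\psi_h(x)\|^2\le d$. We take $\psi_1=\psi_{H+1}=1$.

The normalization does not restrict the MDP. By the change of density of Lewis (1978), every $d$-dimensional subspace of $L_1(\mu)$ has a basis $f=(f_1,\dots,f_d)$ with $\int ff^\top/\|f\|\,d\mu=I$. One may then take $d\nu=\|f\|\,d\mu/d$ and $\psi=\sqrt d\,f/\|f\|$. This step involves only the features, and we assume they are supplied in this form.

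A sample from $\nu_h$ is an unlabeled state. The learner cannot reset to it or observe a reward or transition there. In running times, we charge unit cost for such a sample, for an arithmetic operation, and for evaluating a feature or a decision rule.

**Notation.** We omit $h$ when it is clear. Write $\nu(f)=\int f\,d\nu$, and $\langle\rho,f\rangle=\int\sum_a\rho(x,a)f(x,a)\,\nu(dx)$. Let $t_\pm=\max\{\pm t,0\}$, and let $\mathrm{clip}$ be the projection onto $[0,1]$. We identify a vector $\theta$ with the function $\theta(x)=\theta^\top\psi(x)$, so that

$$\nu(\theta\psi)=\theta,\qquad \nu(|\theta|)^2\le\nu(\theta^2)=\|\theta\|^2.\tag{1}$$

In particular, as in Yang and Wang (2020),

$$\mathbb E[\psi_{h+1}(x')\mid x,a]=\phi_h(x,a),\qquad\text{and hence }\|\phi_h(x,a)\|\le\sqrt d.\tag{2}$$

Under any policy $\pi$, the state $x_h$ has a density $p_h^\pi$ in the span of $\psi_h$. By (1), $\|p_h^\pi\|\le\sqrt d$ and $p_h^\pi(x)\le d$. Inequalities between densities are understood $\nu$-almost everywhere.

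## 3 RL Exploration with Density Features

This section describes the algorithm and states its guarantee. The algorithm gathers data for one layer at a time, using a planner built from the data of earlier layers.

### 3.1 The HullRL Algorithm

Fix $\epsilon,\delta\in(0,1)$ and a large absolute constant $C_1$. Let $\iota=\log(2dAHL/(\epsilon\delta))$ and

$$\alpha=\frac{\epsilon}{4H^2},\qquad n=\Big\lceil\frac{C_1H^2dA(L+d^2)\iota^3}{\alpha^2}\Big\rceil,\qquad \lambda=\frac{n\alpha}{9\log(1+n)},\qquad\kappa=\frac{3\alpha}{\lambda}.\tag{3}$$

We also use $M=n^8$ unlabeled samples, $K=n^6$ iterations, and step size $\gamma=n^{-4}$. These three choices affect only the running time, and we have not optimized them. For a vector $u$, let $[u]$ be its coordinatewise rounding to multiples of $n^{-6}$.

**Estimating flows.** For layer $h$, exploration produces a list of at most $n$ policies. It also produces a function $m_h\ge2\lambda$ that slightly overestimates the sum of their densities at that layer. We run each listed policy up to layer $h$, take a uniformly random action, and record $(x_i,a_i,r_i,x_i')$. Doing this twice gives independent datasets $D_h$ and $D_h'$. For $\rho:\mathcal X_h\times\mathcal A\to\mathbb R$, define

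$$\omega_i(\rho)=\frac{A\,\rho(x_i,a_i)}{m_h(x_i)},\qquad \widehat F_h(\rho)=\sum_{i\in D_h'}\omega_i(\rho)\,\psi_{h+1}(x_i').$$

The vector $\widehat F_h(\rho)$ estimates the density that $\rho$ sends to the next layer.

**A convex hull of signed occupancies.** Draw independent samples $Z_h$ and $Z_h'$ from $\nu_h$, each of size $M$. Set

$$g(x)=\frac1{m_h(x)}+\frac1n,\qquad\Gamma=\frac1M\sum_{z\in Z_h}g(z)\psi(z)\psi(z)^\top,\qquad\beta_z=\kappa\,\Gamma^{-1}\psi(z).\tag{4}$$

The algorithm aborts if $\Gamma$ is singular. The *atoms* are the zero function and the functions $\beta_z(x)\pi(a\mid x)$ with $z\in Z_h$ and $\pi\in\Pi_h$. Let $\mathcal R_h$ be their convex hull.

We store each $\rho\in\mathcal R_h$ as an explicit combination $\sum_jc_j\beta_{z_j}(x)\pi_j(a\mid x)$. Its state marginal $\sum_a\rho(\cdot,a)$ is then the known vector $\theta_\rho=\sum_jc_j\beta_{z_j}$.

**Optimizing one layer.** Let $V:\mathcal X_h\to[0,1]$ and $V':\mathcal X_{h+1}\to[0,1]$. Let $\sigma\in\{0,1\}$ indicate whether rewards are counted. For $U\in[0,1]^{Z_h'\times\mathcal A}$, define

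$$\Phi(\rho,U)=\sum_{i\in D_h}\omega_i(\rho)\Big(\frac{\sigma r_i}H+V'(x_i')\Big)+\frac1M\sum_{z\in Z_h'}\sum_a\big(U(z,a)-V(z)\big)\rho(z,a).$$

Minimizing over $U$ gives the objective

$$\widehat G_h(\rho;V,V')=\sum_{i\in D_h}\omega_i(\rho)\Big(\frac{\sigma r_i}H+V'(x_i')\Big)-\frac1M\sum_{z\in Z_h'}\sum_a\big(V(z)\rho(z,a)+\rho(z,a)_-\big).\tag{5}$$

The routine $\mathrm{Backup}_h(V,V',\sigma)$ approximately maximizes (5). For $t=1,\dots,K$, it sets $U^t=\mathrm{clip}(-\gamma\sum_{j<t}\rho^j)$ and lets $\rho^t$ be an atom maximizing $\Phi(\cdot,U^t)$, with fixed tie-breaking. It returns $\frac1K\sum_t\rho^t$. Once $\beta_z$ is fixed, $\Phi$ is a classification objective in $\pi$, so each iteration takes $M$ oracle calls. The routine never reads $D_h'$.

**Planning and exploration.** Algorithm 1 links the layers through multipliers $V_h$ for the flow equations. It aims to maximize a terminal reward $f(x_\tau)$ plus $\sigma/H$ times the rewards before step $\tau$. Algorithm 2 calls it with a terminal reward that is large where little data has been gathered.

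> **Algorithm 1: $\mathrm{Plan}(\tau,f,\sigma)$**
>
> 1. Set $u_h^1=0$ for $h<\tau$.
> 2. For $t=1,\dots,K$:
>    - Set $V_\tau^t=f$, and $V_h^t(x)=\mathrm{clip}(u_h^t(x))$ for $h<\tau$.
>    - Set $\rho_h^t=\mathrm{Backup}_h(V_h^t,V_{h+1}^t,\sigma)$ for $h<\tau$.
>    - Set $u_h^{t+1}=u_h^t-\big[\gamma\big(\widehat F_{h-1}(\rho_{h-1}^t)-\theta_{\rho_h^t}\big)\big]$ for $h<\tau$, where $\widehat F_0\equiv1$.
> 3. Set $\bar\rho_h=\frac1K\sum_t\rho_h^t$ and $\hat\pi_h(a\mid x)\propto\bar\rho_h(x,a)_+$. Use the uniform rule if all these weights vanish or if $h\ge\tau$.
> 4. Return $\hat\pi$ and $v=\frac1K\sum_t\big(V_1^t(x_1)+\sum_{h<\tau}\widehat G_h(\rho_h^t;V_h^t,V_{h+1}^t)\big)$.

> **Algorithm 2: HullRL**
>
> 1. For $h=1,\dots,H$:
>    - Start with an empty list, $w=0$ and $m_h\equiv2\lambda$.
>    - Repeat at most $n$ times:
>      - Compute $(\pi,v)=\mathrm{Plan}(h,\lambda/m_h,0)$. If $v\le\alpha/2$, leave this loop.
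>      - Append $\pi$ to the list, run it for one episode, and observe $x_h$.
>      - Set $w\leftarrow w+\psi_h(x_h)$ and $m_h(x)\leftarrow([w]^\top\psi_h(x))_++2\lambda$.
>    - Draw $Z_h,Z_h'$, compute (4), and collect $D_h,D_h'$.
> 2. Return the policy produced by $\mathrm{Plan}(H+1,0,1)$.

### 3.2 Sample Complexity of HullRL

**Theorem 1.** *Under Assumption 1, HullRL is $(\epsilon,\delta)$-PAC. It uses at most*

$$3Hn=O\Big(\frac{H^7dA\,(L+d^2)\,\iota^3}{\epsilon^2}\Big)$$

*episodes. Its running time, its number of oracle calls, and the time needed to evaluate the returned policy are polynomial in $d,A,H,L,1/\epsilon$ and $\log(1/\delta)$.*

The theorem makes no assumption on the form of the rewards or on the reachability of states. If $\Pi$ happens to contain an optimal policy, the output is $\epsilon$-optimal among all policies.

**Proof Sketch.** The weights $\omega_i$ are unbiased for a leaky version of the MDP, in which episodes tend to be killed at rarely visited states. Exploration ensures that each policy in $\Pi$ leaks little. The same condition places its leaky occupancy in $\mathcal R_h$. The planner finds an approximate saddle point of a Lagrangian over these hulls. Choosing the value function of the rounded policy as the multiplier shows that rounding loses nothing. The full proof is in Appendix A.

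**Why $L$ is multiplied by only one factor of $d$.** The oracle sees $D_h$ only through bounded scalar targets, so the union bound over $\Pi_h$ is paid at variance $\widetilde O(dA)$. Estimating a flow vector costs a further factor of $d$. However, flows are estimated only for outputs of Backup. There are $e^{\widetilde O(d)}$ possible outputs, and they are independent of $D_h'$.

**Reward-free exploration.** Rewards are used only in the last call to Plan. The same data therefore serve any $k$ reward functions that are chosen independently of the data and revealed afterwards, at the cost of replacing $\delta$ by $\delta/k$.

## 4 Limits of RL with Density Features

We now show that the leading term of Theorem 1 and the form of its output are both necessary. The proofs are in Appendix B.

### 4.1 A Sample Complexity Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $d,A\ge2$, $H\ge1+\log_2d$, $\epsilon\le1/16$ and $L\ge C\log(dA)$. There are features and a class with $\max_h\log|\Pi_h|\le L$ such that any learner that is $(\epsilon,1/2)$-PAC on all MDPs satisfying Assumption 1 with these features needs at least $c\,dAL/\epsilon^2$ episodes.*

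When also $L\ge d^2$, Theorems 1 and 2 agree up to logarithms and powers of $H$.

### 4.2 Hardness of Proper Learning

Call a learner *proper* if it outputs a member of $\Pi$ or an efficiently samplable distribution over $\Pi$. This includes learners that output a state-independent mixture of rules from $\Pi_h$ at each step.

**Theorem 3.** *Unless $\mathrm{NP}=\mathrm{RP}$, no proper learner is $(1/10,1/3)$-PAC under Assumption 1 and runs in polynomial time with the classification oracle. This holds even if $A=2$, $|\Pi_h|=2$, and the MDP is known.*

The proof adapts the reduction of Papadimitriou and Tsitsiklis (1987) for unobserved MDPs. HullRL avoids this obstacle because it combines rules from $\Pi_h$ with weights that depend on the state.

## 5 Summary

With density features, agnostic RL reduces to cost-sensitive classification in polynomial time. The reduction optimizes over a convex hull of signed occupancies, and it must be improper unless $\mathrm{NP}=\mathrm{RP}$. For large classes its sample complexity is near-optimal in the rank, the number of actions, the size of the class and the accuracy. We have not determined the optimal power of $H$ or whether the additive $d^3A/\epsilon^2$ term is needed. It is also open whether a classification oracle suffices for $\sqrt T$ regret.

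## Appendix A: Analysis and Proofs

We prove Theorem 1 by defining a good event, bounding the suboptimality on that event (Section A.1), and showing that the event is likely (Section A.2).

Put $\eta=\alpha/(20H)$ and $B=2\kappa n\sqrt d=54\sqrt d\log(1+n)$. For large $C_1$, (3) gives

$$d^3,\ A,\ L,\ \iota,\ 1/\eta\le n,\qquad 3\sqrt d\,B\le n,\qquad d\le\lambda,\qquad 1/n\le\alpha/\lambda.\tag{6}$$

**The leaky process.** Let $\pi^1,\pi^2,\dots$ be the policies listed at layer $h$. Let $N_h^k=\sum_{j\le k}p_h^{\pi^j}$, and let $m_h^k$ be the function $m_h$ after $k$ policies have been appended. We write $N_h$ and $m_h$ for the final values and put $s_h=N_h/m_h$. On the good event below, $0\le s_h\le1$.

In the leaky process, an episode that arrives at $x\in\mathcal X_h$ is killed with probability $1-s_h(x)$ before it acts. Define $F_0\equiv1$ and

$$F_h(\rho)=\int\sum_a\rho(x,a)s_h(x)\phi_h(x,a)\,\nu_h(dx),$$

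$$G_h(\rho;V,V')=\big\langle\rho,\ s_h\,(\sigma r_h/H+P_hV')-V\big\rangle-\langle\rho_-,1\rangle.$$

Let $q_h^\pi$ be the density of arrival at layer $h$ under $\pi$ in this process, and let $\rho_h^\pi(x,a)=q_h^\pi(x)\pi_h(a\mid x)$. Then $q_1^\pi=1$ and $q_{h+1}^\pi=F_h(\rho_h^\pi)$. Thus $q_h^\pi$ lies in the span of $\psi_h$, satisfies $0\le q_h^\pi\le p_h^\pi$, and depends only on $s_1,\dots,s_{h-1}$.

Let $\mathcal V_h$ consist of the functions $\mathrm{clip}(u(x))$ and $\lambda/(u(x)_++2\lambda)$, where $u\in n^{-6}\mathbb Z^{d_h}$ and $\|u\|\le n^3$. This set is not random, and $\log|\mathcal V_h|=O(d\log n)$. It contains every terminal reward that Algorithm 2 passes to Plan.

**Definition 3 (Good Event).** The event $\mathcal E_h$ holds if the following four statements are true at layer $h$.

- **(a)** $N_h^k+\lambda\le m_h^k\le N_h^k+3\lambda$ for every $k$ reached by the loop.
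- **(b)** With $\Gamma^\circ=\nu(g\psi\psi^\top)$, we have $\|\Gamma-\Gamma^\circ\|\le\frac1{2n}$ and $\big\|\frac1M\sum_{z\in Z_h}g(z)\psi(z)-\nu(g\psi)\big\|\le\frac1{n\sqrt d}$. Also $q_h^\pi(z)\ge0$ for all $z\in Z_h$ and $\pi\in\Pi$.
- **(c)** $|\widehat G_h(\rho;V,V')-G_h(\rho;V,V')|\le2\eta$ for all $\rho\in\mathcal R_h$, $V\in\mathcal V_h$, $V'\in\mathcal V_{h+1}$ and $\sigma\in\{0,1\}$.
- **(d)** $\|\widehat F_h(\rho)-F_h(\rho)\|\le\eta$ whenever $\rho=\mathrm{Backup}_h(V,V',\sigma)$ for such $V,V',\sigma$.

### A.1 Suboptimality Under the Good Event

Throughout this subsection we assume $\mathcal E_1,\dots,\mathcal E_H$. Call layer $h$ *covered* if

$$\nu_h\big(q_h^\pi\,\lambda/m_h\big)\le\alpha\qquad\text{for all }\pi\in\Pi.$$

We first show that the hull is small and that it contains the occupancies we compete with.

**Lemma 4 (Signed Hull).** *Statement (b) implies that, for every $z\in Z_h$,*

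$$\|\beta_z\|\le B,\qquad\nu(\beta_z^2/m_h)\le4\kappa^2nd.$$

*If layer $h$ is also covered, then $\rho_h^\pi\in\mathcal R_h$ for every $\pi\in\Pi$.*

*Proof.* Since $g\ge1/n$, we have $\Gamma^\circ\succeq I/n$. So (b) gives $\Gamma\succeq\Gamma^\circ/2\succeq I/(2n)$, and hence $\|\beta_z\|\le2\kappa n\sqrt d$. Since $g\ge1/m_h$,

$$\nu(\beta_z^2/m_h)\le\beta_z^\top\Gamma^\circ\beta_z\le2\beta_z^\top\Gamma\beta_z=2\kappa^2\psi(z)^\top\Gamma^{-1}\psi(z)\le4\kappa^2nd.$$

Now let $q=q_h^\pi$. Expanding $q=\Gamma^{-1}\Gamma q$ gives the exact identity

$$q=\sum_{z\in Z_h}c_z\beta_z,\qquad c_z=\frac{g(z)q(z)}{M\kappa}\ge0.$$

By (1), $\|q\|\le\sqrt d$. Using (b), coverage and (6),

$$\kappa\sum_zc_z\le\nu(gq)+\frac1n\le\frac\alpha\lambda+\frac2n\le\kappa.$$

Multiply the identity by $\pi_h(a\mid x)$ and put the remaining weight on the zero atom. ∎

Both loops of the planner use the following standard regret bound.

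**Lemma 5.** *Let $\ell_1,\dots,\ell_K$ be real numbers and $v_t=\mathrm{clip}(-\gamma\sum_{j<t}\ell_j)$. For all $v\in[0,1]$,*

$$\frac1K\sum_t\ell_t(v_t-v)\le\frac1{2n^2}+\frac1{2n^4K}\sum_t\ell_t^2.$$

*Proof.* The function $R(u)=\max_{b\in[0,1]}(ub-b^2/2)$ has $R(0)=0$, and its derivative $\mathrm{clip}(u)$ is 1-Lipschitz. With $u_t=-\gamma\sum_{j<t}\ell_j$, this gives

$$R(u_{t+1})\le R(u_t)-\gamma\ell_tv_t+\gamma^2\ell_t^2/2.$$

Sum over $t$, use $R(u_{K+1})\ge-\gamma v\sum_t\ell_t-1/2$, and divide by $\gamma K=n^2$. ∎

**Lemma 6.** *Backup returns a point of $\mathcal R_h$ that maximizes $\widehat G_h(\cdot\,;V,V')$ over $\mathcal R_h$ to within $\eta$.*

*Proof.* The function $\Phi$ is linear in $\rho$, so $\Phi(\rho^t,U^t)\ge\max_{\mathcal R_h}\widehat G_h$ for every $t$. By Lemma 4 and (6), $|\rho^t(z,a)|\le\sqrt d\,B\le n$. Apply Lemma 5 to each coordinate $(z,a)$, average over $z$, and sum over $a$. With $\bar\rho=\frac1K\sum_t\rho^t$, we obtain

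$$\frac1K\sum_t\Phi(\rho^t,U^t)\le\min_U\Phi(\bar\rho,U)+\frac A{n^2}\le\widehat G_h(\bar\rho;V,V')+\eta.\qquad∎$$

Now fix a call $\mathrm{Plan}(\tau,f,\sigma)$ made by Algorithm 2. Its objective in the leaky process is

$$\widetilde J(\pi)=\sum_{h<\tau}\langle\rho_h^\pi,\ s_h\sigma r_h/H\rangle+\nu_\tau(q_\tau^\pi f).$$

For $\rho\in\prod_{h<\tau}\mathcal R_h$ and $[0,1]$-valued functions $V=(V_h)_{h\le\tau}$ with $V_\tau=f$, define

$$\mathcal L(\rho,V)=V_1(x_1)+\sum_{h<\tau}G_h(\rho_h;V_h,V_{h+1}).$$

This function is concave in $\rho$. Assumption 1 gives $\langle\rho_h,s_hP_hV_{h+1}\rangle=\nu_{h+1}(F_h(\rho_h)V_{h+1})$. So for two such sequences $V$ and $W$,

$$\mathcal L(\rho,V)-\mathcal L(\rho,W)=\sum_{h<\tau}\nu_h\big((V_h-W_h)\,\Delta_h(\rho)\big),\qquad\Delta_h(\rho)=F_{h-1}(\rho_{h-1})-\theta_{\rho_h}.\tag{7}$$

**Lemma 7 (Rounding).** *For every policy $\pi$ and every $V$, we have $\mathcal L(\rho^\pi,V)=\widetilde J(\pi)$. For every $\rho$, the policy $\hat\pi\propto\rho_+$ satisfies $\widetilde J(\hat\pi)\ge\mathcal L(\rho,W)$ for some $[0,1]$-valued $W$ with $W_\tau=f$.*

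*Proof.* Since $\rho_h^\pi\ge0$,

$$G_h(\rho_h^\pi;V_h,V_{h+1})=\langle\rho_h^\pi,s_h\sigma r_h/H\rangle+\nu_{h+1}(q_{h+1}^\pi V_{h+1})-\nu_h(q_h^\pi V_h).$$

The first claim follows by telescoping.

For the second, let $W$ be the leaky value function of $\hat\pi$. That is, $W_\tau=f$ and

$$Q_h=s_h(\sigma r_h/H+P_hW_{h+1}),\qquad W_h(x)=\sum_a\hat\pi_h(a\mid x)Q_h(x,a).$$

Every call has $\sigma=0$ or $f=0$, so $Q_h$ and $W_h$ take values in $[0,1]$. The definition of $\hat\pi$ gives $\langle(\rho_h)_+,Q_h-W_h\rangle=0$. Therefore

$$G_h(\rho_h;W_h,W_{h+1})=-\langle(\rho_h)_-,\ 1+Q_h-W_h\rangle\le0,$$

and $\mathcal L(\rho,W)\le W_1(x_1)=\widetilde J(\hat\pi)$. ∎

**Lemma 8 (Planning).** *If all layers $h<\tau$ are covered, the output $(\hat\pi,v)$ of Plan satisfies*

$$\max_{\pi\in\Pi}\widetilde J(\pi)-\frac\alpha4\le v\le\widetilde J(\hat\pi)+\frac\alpha4.$$

*Proof.* Write the update as $u_h^{t+1}=u_h^t-\gamma\widetilde\Delta_h^t$. Suppose that $V_h^t\in\mathcal V_h$ for all $h$. Then (d) and the rounding precision give

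$$\|\widetilde\Delta_h^t-\Delta_h(\rho^t)\|\le\eta+\sqrt d\,n^{-2}\le2\eta.\tag{8}$$

By (1), (2) and Lemma 4, $\|F_{h-1}(\rho_{h-1}^t)\|\le\sqrt d\,B$ and $\|\theta_{\rho_h^t}\|\le B$. Hence $\|\widetilde\Delta_h^t\|\le3\sqrt d\,B\le n$. By induction on $t$, every $u_h^t$ is a grid point of norm at most $\gamma Kn=n^3$. So $V_h^t\in\mathcal V_h$ and (8) hold at every iteration.

For the lower bound, fix $\pi\in\Pi$. Lemmas 4 and 6 and statement (c) give

$$\widehat G_h(\rho_h^t;V_h^t,V_{h+1}^t)\ge G_h(\rho_h^\pi;V_h^t,V_{h+1}^t)-3\eta.$$

Summing over $h$ and using Lemma 7, we get $v\ge\widetilde J(\pi)-3H\eta$.

For the upper bound, let $W$ be given by Lemma 7 for $\bar\rho$. Apply Lemma 5 at each $x$, with $\ell_t=\widetilde\Delta_h^t(x)$ and comparator $W_h(x)$. Integrating and using (1),

$$\frac1K\sum_t\nu_h\big((V_h^t-W_h)\widetilde\Delta_h^t\big)\le n^{-2}\le\eta.$$

By (1) and (8), replacing $\widetilde\Delta_h^t$ with $\Delta_h(\rho^t)$ changes the left side by at most $2\eta$. Now (c), (7) and concavity give

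$$v\le\frac1K\sum_t\mathcal L(\rho^t,V^t)+2H\eta\le\frac1K\sum_t\mathcal L(\rho^t,W)+5H\eta\le\mathcal L(\bar\rho,W)+5H\eta.$$

The right side is at most $\widetilde J(\hat\pi)+\alpha/4$. ∎

The planner's error is smaller than the coverage level that it requires. This lets the same level pass from each layer to the next.

**Lemma 9 (Exploration).** *Every layer is covered.*

*Proof.* Suppose that the layers before $h$ are covered. If the loop at layer $h$ exits with $v\le\alpha/2$, Lemma 8 gives $\nu_h(q_h^\pi\lambda/m_h)\le3\alpha/4$ for all $\pi\in\Pi$, as required.

Otherwise the loop appends $n$ policies. Write $p^k=p_h^{\pi^k}$. Lemma 8, the bound $q_h^{\pi^k}\le p^k$ and statement (a) give, for each $k\le n$,

$$\frac\alpha4<\nu_h\Big(\frac{\lambda\,p^k}{m_h^{k-1}}\Big)\le\lambda\,\nu_h\Big(\frac{p^k}{N_h^{k-1}+\lambda}\Big)\le2\lambda\,\nu_h\Big(\log\frac{N_h^k+\lambda}{N_h^{k-1}+\lambda}\Big).$$

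The last step uses $p^k\le d\le\lambda$ and $y\le2\log(1+y)$ for $y\in[0,1]$. Sum over $k$ and use $N_h^n\le n\lambda$. The result is $n\alpha<8\lambda\log(1+n)$, which contradicts (3). ∎

### A.2 Concentration

We use Bernstein's inequality in Hilbert space.

**Theorem 10 (Pinelis, 1994).** *Let $\xi_i$ be martingale differences in a Hilbert space. Suppose that $\|\xi_i\|\le b$ and $\sum_i\mathbb E[\|\xi_i\|^2\mid\text{past}]\le S$ almost surely. Then for each $y>0$, with probability at least $1-2e^{-y}$,*

$$\max_k\Big\|\sum_{i\le k}\xi_i\Big\|\le\sqrt{2Sy}+by.$$

**Lemma 11.** *For large $C_1$, conditionally on any history of the earlier layers in which $\mathcal E_1,\dots,\mathcal E_{h-1}$ hold, the event $\mathcal E_h$ has probability at least $1-\delta/H$.*

*Proof.* We allow each of the four statements to fail with probability $\delta/(4H)$. Put

$$\chi=\frac{And}{\lambda^2},\qquad y_1=C_0(L+d\log n+\iota),\qquad y_2=C_0(d\log n+\iota),$$

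where the absolute constant $C_0$ is large enough for the union bounds below. Since $\log n=O(\iota\log C_1)$, (3) gives

$$\chi\,(y_1+dy_2)=O\Big(\frac{\log^3C_1}{C_1H^2}\Big).\tag{9}$$

This can be made smaller than any fixed multiple of $H^{-2}$ by increasing $C_1$.

*Statement (a).* Let $x^j$ be the state observed at layer $h$ when $\pi^j$ is appended. By (1), the vectors $\psi(x^j)-p_h^{\pi^j}$ are martingale differences of norm at most $2\sqrt d$. We pad this sequence with zeros after the loop ends. By Theorem 10 and Cauchy–Schwarz, for all $k$ and $x$, the value of $w$ after $k$ steps satisfies

$$\big|[w]^\top\psi(x)-N_h^k(x)\big|=O(d\sqrt{n\iota})=O\big(\lambda\sqrt{\chi d\iota}\big).$$

By (9), this is at most $\lambda$. Since $N_h^k\ge0$, taking the positive part preserves the bound, and (a) follows.

*Statement (b).* The sample $Z_h$ is drawn after $m_h$ is fixed, and $g\le1$. Apply Theorem 10 to $g\psi\psi^\top$ in Frobenius norm and to $g\psi$. The errors are $O(d\sqrt{\iota/M})$ and $O(\sqrt{d\iota/M})$, which suffice by (6). The finitely many functions $q_h^\pi$ are also fixed before $Z_h$ is drawn, so they are nonnegative on $Z_h$ almost surely.

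*Moments of the weights.* Condition on the list, $m_h$ and $Z_h$, and assume (a) and (b). The state densities of the records in either dataset sum to $N_h$, and the actions are uniform. So for any bounded function $Y$ of a record,

$$\mathbb E\sum_i\omega_i(\rho)Y_i=\big\langle\rho,\ s_h\,\mathbb E[Y\mid x,a]\big\rangle.\tag{10}$$

For an atom $\rho=\beta_z\pi$, Lemma 4 and the bounds $m_h\ge2\lambda$ and $m_h\ge N_h$ give

$$|\omega_i(\rho)|\le\frac{A\sqrt d\,B}{2\lambda}=3\alpha\chi,\qquad\sum_i\mathbb E\,\omega_i(\rho)^2\le A\,\nu(\beta_z^2/m_h)\le36\alpha^2\chi.\tag{11}$$

By convexity, the bounds $3\alpha\chi$ and $36\alpha^2\chi$ hold for every fixed $\rho\in\mathcal R_h$.

*Statement (c).* The first sum in (5) has targets in $[0,2]$. Apply Theorem 10 with (10) and (11), and take a union bound over the atoms, $V'$ and $\sigma$. The deviation from the mean is

$$O\big(\alpha(\sqrt{\chi y_1}+\chi y_1)\big),$$

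which is at most $\eta$ by (9). The deviation is linear in $\rho$, so this bound extends from the atoms to $\mathcal R_h$.

For the second sum in (5), fix $V$ and $a$. The map $t\mapsto V(z)t+t_-$ is 1-Lipschitz and vanishes at zero. The functions $\rho(\cdot,a)$ form the convex hull of at most $M|\Pi_h|+1$ functions bounded by $n$, and this hull is independent of $Z_h'$. Symmetrization, contraction and Massart's finite-class bound show that the expected supremum of the deviation is $O(n\sqrt{y_1/M})$. McDiarmid's inequality gives a bound of the same order simultaneously for all $V$ and $a$. Summing over $a$ gives $O(An\sqrt{y_1/M})=O(n^{-3/2})$, which is at most $\eta$. This proves (c).

*Statement (d).* Condition also on $D_h$ and $Z_h'$. Backup is then a deterministic map with at most $2|\mathcal V_h||\mathcal V_{h+1}|$ outputs on the inputs in question, and $D_h'$ is still fresh. By (2) and (10), $\widehat F_h(\rho)$ has mean $F_h(\rho)$ for each output $\rho$. Apply Theorem 10 with (11) and $\|\psi_{h+1}\|\le\sqrt d$. A union bound over the outputs gives

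$$\|\widehat F_h(\rho)-F_h(\rho)\|=O\big(\alpha(\sqrt{\chi dy_2}+\chi\sqrt d\,y_2)\big),$$

which is at most $\eta$ by (9). ∎

### A.3 Proof of Theorem 1

By Lemma 11, all the events $\mathcal E_h$ hold with probability at least $1-\delta$. In that case every layer is covered, by Lemma 9.

Let $\widetilde J$ be the objective of the last call to Plan. It is $1/H$ times the expected reward collected before the episode is killed, so $\widetilde J\le J/H$. By (a), $1-s_h\le3\lambda/m_h$. Hence a policy $\pi\in\Pi$ is killed with probability

$$\sum_h\nu_h\big(q_h^\pi(1-s_h)\big)\le3H\alpha.$$

Together with Lemma 8, this gives

$$\frac{J(\hat\pi)}H\ge\widetilde J(\hat\pi)\ge\widetilde J(\pi)-\frac\alpha2\ge\frac{J(\pi)}H-3H\alpha-\frac\alpha2.$$

Thus $J(\hat\pi)\ge J(\pi)-4H^2\alpha=J(\pi)-\epsilon$.

Each layer uses at most $n$ episodes in its loop and $2n$ for its datasets. There are at most $Hn+1$ calls to Plan. Each makes at most $HK$ calls to Backup, and each of those makes $KM$ oracle calls on lists of length at most $n+M$. Every policy produced is described by at most $K^2$ atoms per layer. All remaining work is arithmetic on objects of these sizes, so the running time is polynomial in $n$. ∎

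## Appendix B: Derivation of the Lower Bounds

### B.1 Proof of Theorem 2

**The instances.** Let $k$ be the largest power of two with $k\le d$. Put $p=\lfloor e^L/A\rfloor$ and $\zeta=4\epsilon$, and number the actions $0,\dots,A-1$.

The first $\log_2k$ steps traverse a deterministic binary tree. Action $0$ goes left and all other actions go right. On reaching leaf $j$, the agent observes $(j,w)$, where $w$ is a fresh uniform element of $\{\pm1\}^p$. Any later layers have a single state. Take $\nu_h$ uniform, and let $\psi_h$ be the indicator vector of the tree node, scaled by the square root of the number of nodes in its layer. Then Assumption 1 holds.

At the leaf layer, $\Pi_h$ consists of the rules "play $b$ if $w_i=1$, and otherwise play $0$", for $i\le p$ and $b\ne0$. At the other layers it consists of the constant rules $0$ and $1$. So $\log|\Pi_h|\le L$.

Rewards are Bernoulli at the leaves and zero elsewhere. Call a pair $(j,b)$ with $b\ne0$ an *arm*. There are $S=k(A-1)\ge dA/4$ arms. In the null instance, all leaf rewards have mean $1/2$. In instance $(j,b,i)$, arm $(j,b)$ has mean $1/2+\zeta w_i$ instead. The best policy in $\Pi$ then has value $1/2+\zeta/2$.

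**A rarely pulled arm.** Put $n_0=\lfloor\log p/(8\zeta^2)\rfloor$, and suppose the learner uses $T\le Sn_0/8$ episodes. Under the null law $\mathbb P_0$, some arm has a pull count $N$ with $\mathbb E_0N\le n_0/8$. Hence $\mathbb P_0(N>n_0)\le1/8$. Fix this arm, and let $\mathbb P_i$ be the law under the corresponding instance with index $i$.

Let $f(w)$ be the probability that the output policy pulls this arm, given $w$. Success in instance $i$ is the event

$$\mathcal G_i=\{\mathbb E_w[w_if(w)]\ge1/4\}.$$

The functions $w_i$ are orthonormal and $0\le f\le1$. By Bessel's inequality, at most $16$ of the events $\mathcal G_i$ hold at once.

**Change of measure.** Let $\mathbb Q_i$ be the law under which the bias $\zeta w_i$ applies only to the first $n_0$ pulls of the arm. It agrees with $\mathbb P_i$ on events contained in $\{N\le n_0\}$. Therefore

$$\mathbb P_i(\mathcal G_i)\le\mathbb Q_i(\mathcal G_i)+\mathbb Q_i(N>n_0).\tag{12}$$

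Let $Y_{i,t}$ be the likelihood ratio of $\mathbb Q_i$ to $\mathbb P_0$ after $t$ episodes. Each of the first $n_0$ pulls multiplies it by $1+2\zeta(2r-1)w_i$, where $r$ is the observed reward. Under $\mathbb P_0$, this factor has conditional mean $1$ and conditional second moment $1+4\zeta^2$. Hence

$$\mathbb E_0Y_{i,t}^2\le(1+4\zeta^2)^{n_0}\le\sqrt p.$$

By Cauchy–Schwarz,

$$\frac1p\sum_i\mathbb Q_i(\mathcal G_i)\le\Big(\sqrt p\cdot\frac{16}p\Big)^{1/2}=4p^{-1/4}.$$

The average $\bar Y_t=\frac1p\sum_iY_{i,t}$ is a martingale. Its increment at episode $t$ has absolute value at most $2\zeta\,\big|\frac1p\sum_iY_{i,t-1}w_i\big|$, whichever action the learner takes. Since $w$ is independent of earlier episodes, the increment has second moment at most $4\zeta^2/\sqrt p$. Thus

$$\mathrm{Var}_0(\bar Y_T)\le\frac{4\zeta^2T}{\sqrt p}\le\frac{S\log p}{16\sqrt p},\qquad\frac1p\sum_i\mathbb Q_i(N>n_0)\le\frac18+\sqrt{\mathrm{Var}_0(\bar Y_T)}.$$

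For large $C$, we have $\log p\ge L/2$, and so $p\ge(dA)^{C/2}$. The average of (12) over $i$ is then below $1/2$, so the learner fails on some instance with probability above $1/2$. A PAC learner must therefore have $T>Sn_0/8=\Omega(dAL/\epsilon^2)$. ∎

### B.2 Proof of Theorem 3

By Håstad (2001), it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than a $0.88$ fraction of the clauses.

Given a formula, construct the following MDP. The first transition selects a uniformly random clause. After that, the state records the clause and whether it has been satisfied so far. The binary action at step $i+1$ assigns a value to variable $i$. The agent receives reward $1$ when the clause first becomes satisfied, and no other reward.

Uniform measures and scaled indicator features satisfy Assumption 1, with $d$ equal to twice the number of clauses. Let $\Pi_h$ contain the two constant rules, so that the oracle can be implemented in linear time. Each $\pi\in\Pi$ specifies an assignment, and $J(\pi)$ is the fraction of clauses that it satisfies.

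Simulate the proper learner on this MDP, draw a policy from its output, and accept if the assignment satisfies more than a $0.88$ fraction of the clauses. A formula of the second kind is never accepted. For a satisfiable formula, the output has value at least $0.9$ with probability at least $2/3$. In that case the draw is accepted with probability at least $(0.9-0.88)/(1-0.88)=1/6$. Repeating this test a constant number of times shows that $\mathrm{NP}\subseteq\mathrm{RP}$. ∎
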